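\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb,tikz}
\usepackage[margin=3.25cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bi}{\leftrightarrow}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\fil}{fill}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\rank}{rank}

\title[Minors of the Cholesky Factor]{Minors of the Cholesky Factor and
Sequential Trek Separation in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Cholesky factor, g-formula, nested determinant, polynomial identity
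testing, trek separation, Verma constraint}

\begin{document}

\begin{abstract}
An acyclic mixed graph defines a set of covariance matrices, and trek
separation decides which of their minors vanish. Drton, Robeva and Weihs
showed that many further constraints are determinants of minors. One of their
expressions for the Verma constraint is, up to positive factors, a minor of the
Cholesky factor taken in causal order. We ask which minors of this factor
vanish. We introduce \emph{sequential trek separation} and prove that it is
necessary and sufficient for almost principal minors, which are the contrasts
of the linear g-formula, in every acyclic mixed graph. It is necessary and
sufficient for all minors if no vertex meets more than two bidirected edges.
We also characterize the vanishing $2\times2$ minors in every acyclic mixed
graph. With three bidirected edges per vertex the problem becomes universal.
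Already for trees it is polynomial-time equivalent to symbolic determinant
identity testing, and the ranks need not be given by vertex cuts in any
auxiliary graph.
\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a mixed graph on $V=[p]=\{1,\dots,p\}$ in which every directed edge
$i\to j$ has $i<j$. Its linear structural equation model postulates that
\[
X_j=\sum_{i\in\pa(j)}\lambda_{ij}X_i+\epsilon_j,\qquad j\in V,
\]
where the Gaussian errors $\epsilon_i$ and $\epsilon_j$ may be correlated only
if $G$ has the bidirected edge $i\bi j$. We write $\mathcal M(G)$ for the set
of resulting covariance matrices $\Sigma$, and $\mathcal I(G)$ for its
vanishing ideal.

The minors of $\Sigma$ that lie in $\mathcal I(G)$ were determined in three
steps. Almost principal minors are governed by $d$-separation, $2\times 2$
minors by the tetrad representation theorem \cite{SGS}, and arbitrary minors by
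trek separation \cite{STD}. Other constraints exist. Drton, Robeva and Weihs
\cite{DRW} observed that these are often \emph{nested determinants}, that is,
determinants of matrices of minors.

\begin{example}\label{ex:verma}
The Verma graph has edges $1\to2\to3\to4$, $1\to3$ and $2\bi4$. Its constraint
is written in \cite[Example 1.4]{DRW} as
\[
f_{\rm Verma}=\begin{vmatrix}|\Sigma_{123,123}|&|\Sigma_{123,124}|\\
\sigma_{13}&\sigma_{14}\end{vmatrix}.
\]
Now factor $\Sigma=U^T\Delta U$, with $\Delta$ diagonal and $U$ unit upper
triangular. Each row of the displayed matrix is a multiple of part of a row of
$U$, and
\[
f_{\rm Verma}=-\sigma_{11}\,|\Sigma_{123,123}|\cdot|U_{13,34}|.
\]
Thus the Verma constraint is an ordinary minor of the \emph{Cholesky factor}
$U$.
\end{example}

This suggests the question studied here.
\begin{center}
\emph{Which minors of the Cholesky factor vanish on $\mathcal M(G)$?}
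\end{center}
The minors in question have a statistical meaning. The almost principal ones
are the effects that Robins' g-formula \cite{Rob} assigns to a sequence of
treatments. For graphs without directed edges, the question asks for the ranks
of submatrices of the Cholesky factor of a generic sparse matrix.

We show that the first two of the three classical steps have counterparts in
every acyclic mixed graph (Theorems~\ref{thm:ap} and~\ref{thm:tetrad}). For the
third there is a sharp threshold in the number of \emph{siblings}, or
bidirected neighbors, of a vertex. If every vertex has at most two siblings,
then all ranks are given by a separation criterion (Theorem~\ref{thm:thin}). If
three siblings are allowed, then submatrices of $U$ reproduce the column ranks
of every matrix of integer linear forms, even when $G$ is a bidirected tree
(Theorem~\ref{thm:universal}).

The closest earlier work is as follows. The zero \emph{entries} of a sparse
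Cholesky factor are described by the fill path theorem of Rose, Tarjan and
Lueker \cite{RTL}. Reading the Verma constraint as a vanishing g-formula effect
goes back to Robins \cite{Rob}, and Wermuth and Cox \cite{WC} study such linear
examples through successive regressions. Sufficient conditions for constraints
of Verma type come from the nested Markov property \cite{SER}, from edge
interventions \cite{YE}, and from restricted trek separation \cite{DRW}.
Necessary graphical conditions for the vanishing of nested determinants are
requested in \cite[Problem 7.3]{DRW}, and van Ommen and Drton \cite{vOD} ask for
a separation criterion for a related class of polynomials. Van Ommen \cite{vO}
tests a given constraint by evaluating it at random parameters. Our positive
results give deterministic criteria that are both necessary and sufficient. Our
negative result shows that, even with a single level of nesting, removing the
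randomness in general is as hard as derandomizing symbolic determinant identity
testing.

Section~\ref{sec:background} collects background. Section~\ref{sec:nested}
writes minors of $U$ as nested determinants and shows that they describe a
class of models completely. Section~\ref{sec:sep} contains the separation
theorems and Section~\ref{sec:beyond} the universality theorem.
Section~\ref{sec:discussion} lists open problems. Two longer proofs are given
in the appendices.

\section{Background}\label{sec:background}

\subsection{Structural equation models}
Throughout, $G$ is acyclic and numbered as above. A pair of vertices may carry
both a directed and a bidirected edge. The parents and siblings of $v$ form the
sets $\pa(v)$ and $\sib(v)$. The model $\mathcal M(G)$ consists of the matrices
\[
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},
\]
where $\Lambda=(\lambda_{ij})$ is supported on the directed edges, and
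$\Omega=(\omega_{ij})$ is positive definite and supported on the diagonal and
the bidirected edges.

Let $\F$ be the field of real rational functions in these parameters. The
\emph{generic rank} of a matrix that depends on them is its rank over $\F$.
Unless a particular $\Sigma$ has been chosen, ``nonzero'' means nonzero in
$\F$. We write $e_a$ for a unit vector. Paths may consist of one vertex, and a
set \emph{meets} a path if it contains any of its vertices, endpoints included.

\subsection{Ranks and separating sets}
We use two known results. The first combines the
Lindstr\"om--Gessel--Viennot lemma \cite{Lin,GV} with Menger's theorem. The
second is \cite[Theorem 2.15]{STD}.

\begin{theorem}\label{thm:known}
Let $S,S'$ be sets of vertices in a graph $H$.
\begin{enumerate}
\item[(i)] Let $H$ be an acyclic digraph with algebraically independent edge
weights, and let $M$ be its matrix of path sums. If $|S|=|S'|$, then
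$|M_{S,S'}|$ is the signed sum of the weights of the vertex-disjoint path
systems from $S$ to $S'$. In general, $\rank M_{S,S'}$ is the least size of a
set that meets all directed paths from $S$ to $S'$.
\item[(ii)] Let $H$ be undirected, and let $K$ be a generic symmetric matrix
supported on the diagonal and the edges of $H$. Then
$\rank (K^{-1})_{S,S'}$ is the least size of a set that meets all paths between
$S$ and $S'$.
\end{enumerate}
\end{theorem}

\subsection{The Cholesky factor}
For positive definite $\Sigma$, let $U=U(\Sigma)$ be the unique unit upper
triangular matrix such that $\Sigma=U^T\Delta U$ with $\Delta$ diagonal. Then
$\Sigma_{[a],[a]}^{-1}\Sigma_{[a],V}=U_{[a],[a]}^{-1}U_{[a],V}$. Taking the
last row and applying Cramer's rule gives
\begin{equation}\label{eq:U}
U_{ab}=e_a^T\Sigma_{[a],[a]}^{-1}\Sigma_{[a],b}
=\frac{|\Sigma_{[a],[a-1]\uplus b}|}{|\Sigma_{[a],[a]}|}.
\end{equation}
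Here $S\uplus b$ is the list $S$ followed by $b$, so the numerator is zero if
$b<a$.

Put $R=U(\Omega)$. By uniqueness of the factorization,
\begin{equation}\label{eq:UR}
U=R\,(I-\Lambda)^{-1}\qquad\text{on }\mathcal M(G).
\end{equation}
Let $g_a\in\F^V$ be $\Omega_{[a],[a]}^{-1}e_a$, extended by zeros. By
\eqref{eq:U}, row $a$ of $R$ is $g_a^T\Omega$. Let $C_a$ be the connected
component of $a$ in the bidirected graph induced on $[a]$, and define
\[
\sib^+(a)=\{v>a:\ \sib(v)\cap C_a\ne\emptyset\},\qquad
\fil(a)=\sib^+(a)\setminus\sib(a).
\]
The statement on the support of $R$ in the next lemma is the fill path theorem
\cite{RTL}.

\begin{lemma}\label{lem:support}
The support of $g_a$ is $C_a$, and the support of row $a$ of $R$ is
$\{a\}\cup\sib^+(a)$. Each of the rational functions $g_a(w)$, $w\in C_a$, and
$R_{av}$, $v\in\sib^+(a)$, depends on $\omega_{aa}$.
\end{lemma}

\begin{proof}
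The first claim follows from Theorem~\ref{thm:known}(ii). For $v>a$ we have
$R_{av}=\sum_{w\le a}g_a(w)\omega_{wv}$, and the $\omega_{wv}$ do not occur in
$g_a$. This gives the second claim. By Cramer's rule, each listed function has
a nonzero numerator that is free of $\omega_{aa}$ and the denominator
$|\Omega_{[a],[a]}|$, which has degree one in $\omega_{aa}$.
\end{proof}

\section{Sequentially nested determinants}\label{sec:nested}

\begin{definition}
For $A,B\subseteq V$ with $|A|=|B|$, the \emph{sequentially nested determinant}
is the polynomial
\[
h_{A,B}=\Big|\big(|\Sigma_{[a],[a-1]\uplus b}|\big)_{a\in A,\,b\in B}\Big|
=|U_{A,B}|\prod_{a\in A}|\Sigma_{[a],[a]}|.
\]
\end{definition}

So $h_{A,B}\in\mathcal I(G)$ if and only if $U_{A,B}$ has generic rank below
$|A|$. These polynomials have the shape considered in
\cite[Theorem 5.3]{DRW}, but we do not assume the swapping property required
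there.

The almost principal case has a direct interpretation. Write $U^{-1}=I-\Theta$.
Column $v$ of $\Theta=(\theta_{sv})$ holds the coefficients of the regression of
$X_v$ on $X_1,\dots,X_{v-1}$. Fix $T\subseteq V$ and $a\notin T$. Since
$|U_{T,T}|=1$, there are unique vectors $x,y$ with
\begin{equation}\label{eq:xy}
x^T=y^TU,\qquad x_T=0,\qquad y_a=1,\qquad y_v=0\ \text{ for }v\notin T\cup a.
\end{equation}
By triangularity, $x_v=y_v=0$ for $v<a$, and $x_a=1$. The Schur complement
formula gives
\begin{equation}\label{eq:schur}
x_b=\pm|U_{T\cup a,\,T\cup b}|\qquad\text{for }b\notin T\cup a.
\end{equation}
Moreover, $x_v=\sum_{s<v}\theta_{sv}x_s$ for $v\notin T\cup a$. Hence $x_b$ is
the change in $X_b$ predicted by the successive regressions when $X_a$ is raised
by one unit and $X_T$ is held fixed. This is the linear g-formula. In
Example~\ref{ex:verma}, with $a=1$ and $T=\{3\}$, it reads
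$x_4=\theta_{14}+\theta_{12}\theta_{24}$.

Call $G$ \emph{fill-free} if $\fil(a)=\emptyset$ for all $a$. This holds, for
instance, if all components of the bidirected part are complete. For such graphs
the minors of $U$ give a full implicit description.

\begin{theorem}\label{thm:implicit}
Let $G$ be fill-free, put $O_v=[v-1]\setminus\sib(v)$, and let $\Sigma$ be
positive definite.
\begin{enumerate}
\item[(i)] $\Sigma\in\mathcal M(G)$ if and only if
$\rank U_{O_v,\pa(v)\cup v}=\rank U_{O_v,\pa(v)}$ for all $v$.
\item[(ii)] If the map $(\Lambda,\Omega)\mapsto\Sigma$ is injective, then
$\Sigma\in\mathcal M(G)$ if and only if $h_{A,\pa(v)\cup v}(\Sigma)=0$ for all
$v$ and all $A\subseteq O_v$ of size $|\pa(v)|+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first recall a standard fact; compare \cite{KR}. A positive definite
$\Omega$ has its off-diagonal support in the bidirected edges of $G$ if and only
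if $U(\Omega)$ does. One direction is Lemma~\ref{lem:support}. For the other,
let $i<j$ and $\omega_{ij}\neq0$. Then $R_{ai}R_{aj}\ne0$ for some $a\le i$.
Either $a=i$, or $a$ is a sibling of both $i$ and $j$. In both cases
$j\in\sib^+(i)\subseteq\sib(i)$.

The Cholesky factor of $(I-\Lambda)^T\Sigma(I-\Lambda)$ is $U\cdot(I-\Lambda)$.
Hence the matrices $\Lambda$ in the fiber over $\Sigma$ are exactly the
solutions of the $p$ separate linear systems
\begin{equation}\label{eq:system}
U_{O_v,v}=U_{O_v,\pa(v)}\Lambda_{\pa(v),v},\qquad v\in V.
\end{equation}
This proves (i) and the necessity in (ii).

For sufficiency in (ii), suppose that the systems with index below $v$ are
solvable. Let $\Sigma'$ be block diagonal with blocks $\Sigma_{[v-1],[v-1]}$ and
$I$. Its systems with index below $v$ are those of $\Sigma$, and its other
systems are homogeneous. So $\Sigma'\in\mathcal M(G)$. Its $v$th system has
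coefficient matrix $U_{O_v,\pa(v)}$, which by injectivity has full column rank.
The assumed equations say that appending $U_{O_v,v}$ does not raise this rank.
Thus the $v$th system for $\Sigma$ is solvable, and we conclude by induction.
\end{proof}

The graphs with an injective parametrization are characterized in \cite{DFS}.
Unlike \cite[Theorem 3.7]{DRW}, Theorem~\ref{thm:implicit} allows any number of
vertices to have a sibling among their ancestors.

\begin{example}
Consider a sequentially randomized trial with $p$ even. Each odd vertex is a
treatment and has all earlier vertices as parents. Each even vertex $v$ is a
response with the single parent $v-1$, and any two responses are siblings. For
$p=4$ this is the Verma graph. Theorem~\ref{thm:implicit}(i) shows that the
model is cut out of the positive definite cone by the $2\times2$ nested
determinants $h_{\{a,v-1\},\{v-1,v\}}$ with $v$ even and $a<v-1$ odd.
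\end{example}

\section{Sequential trek separation}\label{sec:sep}

We return to arbitrary acyclic mixed graphs. The following notion combines fill
paths with the half-treks of \cite{FDD}.

\begin{definition}
A \emph{sequential trek} from $a$ to $b$ is a directed path $v\to\dots\to b$
that starts at a vertex $v\in\{a\}\cup\sib^+(a)$. For $v\ne a$ we picture it as
the directed part of a walk
\[
a\bi w_1\bi\cdots\bi w_k\bi v\to\cdots\to b,\qquad k\ge0,\quad w_1,\dots,w_k<a<v.
\]
A pair $(S_L,S_R)$ \emph{sequentially separates} $A$ from $B$ if $S_R$ meets
every sequential trek from a vertex of $A\setminus S_L$ to a vertex of $B$. Only
the vertices of the directed path count here. Let $\sep(A,B)$ be the least value
of $|S_L|+|S_R|$ over all such pairs.
\end{definition}

Let $\tilde R$ arise from $R$ by replacing every nonzero off-diagonal entry with
a new indeterminate, and put $\tilde U=\tilde R(I-\Lambda)^{-1}$.

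\begin{proposition}\label{prop:bound}
We have $\rank\tilde U_{A,B}=\sep(A,B)$, and $\rank U_{A,B}\le\sep(A,B)$ on all
of $\mathcal M(G)$. The number $\sep(A,B)$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Add to the directed part of $G$ a source $\hat a$ for each $a$, with edges
$\hat a\to v$ for $v\in\{a\}\cup\sib^+(a)$. Then $\sep(A,B)$ is the size of a
minimum vertex cut between $\{\hat a:a\in A\}$ and $B$, which a maximum flow
computation finds. After its rows are scaled by new indeterminates, $\tilde U$
is the matrix of path sums from the sources for algebraically independent
weights. Theorem~\ref{thm:known}(i) gives the equality. The inequality follows
because $U$ is a specialization of $\tilde U$, by \eqref{eq:UR}.
\end{proof}

The difficulty lies in the converse. The matrix $R$ may have many more nonzero
entries than $\Omega$ has parameters, so these entries can be algebraically
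dependent.

\subsection{Almost principal minors}
The first result is the counterpart of the completeness of $d$-separation.

\begin{theorem}\label{thm:ap}
Let $G$ be any acyclic mixed graph, let $T\subseteq V$, and let $a,b\notin T$ be
distinct. The following are equivalent.
\begin{enumerate}
\item[(i)] $h_{T\cup a,\,T\cup b}\in\mathcal I(G)$.
\item[(ii)] $\sep(T\cup a,T\cup b)=|T|$.
\item[(iii)] There is no sequence $a=t_0<t_1<\dots<t_k<t_{k+1}=b$, with $k\ge0$
and $t_1,\dots,t_k\in T$, such that for every $i\le k$ some sequential trek from
$t_i$ to $t_{i+1}$ avoids $T\setminus\{t_{i+1}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x,y$ from \eqref{eq:xy}. By \eqref{eq:UR}, $x^T(I-\Lambda)=y^TR$. That is,
$x_v=y_v+\varphi_v$, where
\begin{equation}\label{eq:phi}
\varphi_v=\sum_{s<v}y_sR_{sv}+\sum_{q\in\pa(v)}x_q\lambda_{qv}.
\end{equation}
Starting from $x_a=y_a=1$, we obtain a recursion for $v>a$:
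\[
(x_v,y_v)=(0,-\varphi_v)\ \text{ if }v\in T,\qquad
(x_v,y_v)=(\varphi_v,0)\ \text{ if }v\notin T.
\]
By induction, $x_v$ and $y_v$ involve only parameters with both indices in
$[v]$, and they do not involve $\omega_{vv}$.

We claim that $\varphi_v\ne0$ as soon as one summand in \eqref{eq:phi} is
nonzero. With $\xi=\sum_{s<v}y_sg_s$, we have
\[
\varphi_v=\sum_{w\in\sib(v),\,w<v}\xi(w)\,\omega_{wv}
+\sum_{q\in\pa(v)}x_q\lambda_{qv}.
\]
The indeterminates $\omega_{wv}$ and $\lambda_{qv}$ occur in none of the
coefficients, so it suffices to find one nonzero coefficient. This is immediate
if some $x_q\ne0$. If instead $y_sR_{sv}\ne0$, then $y_sg_s(w)\ne0$ for some
sibling $w$ of $v$. Fix this $w$, and take the largest $s<v$ with
$y_sg_s(w)\ne0$. By Lemma~\ref{lem:support}, this term of $\xi(w)$ depends on
$\omega_{ss}$, while the terms with smaller index do not. So $\xi(w)\ne0$, which
proves the claim.

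Therefore $\varphi_v\neq0$ exactly if $v\in\sib^+(s)$ for some $s$ with
$y_s\ne0$, or $v$ has a parent $q$ with $x_q\ne0$. Unwinding this rule shows that
$x_b\ne0$ if and only if a sequence as in (iii) exists. By \eqref{eq:schur},
(i) and (iii) are equivalent.

Now run the same recursion with $\tilde R$ in place of $R$. The claim holds
again, because every summand in \eqref{eq:phi} then carries its own new
indeterminate. So (iii) is equivalent to $|\tilde U_{T\cup a,T\cup b}|=0$. As
$|\tilde U_{T,T}|=1$, this is (ii) by Proposition~\ref{prop:bound}.
\end{proof}

\begin{example}
In the Verma graph $\sib^+(1)=\sib^+(3)=\emptyset$, and $(\emptyset,\{3\})$
sequentially separates $\{1,3\}$ from $\{3,4\}$. If we add the edge $2\bi3$, then
$3\bi2\bi4$ yields a sequential trek from $3$ to $4$. The sequence $1<3<4$ now
shows that $f_{\rm Verma}\notin\mathcal I(G)$.
\end{example}

\subsection{Tetrads}
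For two rows, exactly one further obstruction occurs. It is a cut vertex inside
the bidirected part.

\begin{theorem}\label{thm:tetrad}
Let $G$ be any acyclic mixed graph, let $A=\{a,a'\}$ with $a<a'$, and let
$B\subseteq V$. Let $E$ be the set of vertices in
$A\cup\sib^+(a)\cup\sib^+(a')$ that have a directed path to $B$. Then $U_{A,B}$
has generic rank at most one if and only if
\begin{enumerate}
\item[(i)] $\sep(A,B)\le1$, or
\item[(ii)] $a\in C_{a'}$, all vertices of $E$ are larger than $a'$, and some
vertex of $C_a$ lies on every bidirected path in $C_{a'}$ from
$\{a\}\cup(C_{a'}\setminus C_a)$ to a sibling of a vertex of $E$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tetrad}.

\begin{example}\label{ex:claw}
Let $G$ have the edges $1\bi2$, $1\bi3$, $1\bi4$, and take $A=\{1,2\}$ and
$B=\{3,4\}$. Then $\sep(A,B)=2$. However, (ii) holds with the cut vertex $1$, so
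$h_{12,34}\in\mathcal I(G)$.
\end{example}

\subsection{Arbitrary minors}
Vertex $1$ in Example~\ref{ex:claw} has three siblings. We now show that no
such example exists with fewer. Let $\mathcal K_i$ be the set of components of
the bidirected graph induced on $C_i\setminus\{i\}$. Call $G$ \emph{thin} if,
for every $i$, there are distinct $K_j\in\mathcal K_i$, $j\in\fil(i)$, such that
$j$ has a sibling in $K_j$.

\begin{theorem}\label{thm:thin}
If $G$ is thin, then $U_{A,B}$ has generic rank $\sep(A,B)$ for all
$A,B\subseteq V$. This applies if $G$ is fill-free, and it applies if every
vertex has at most two siblings.
\end{theorem}

\begin{proof}
Fill-free graphs are trivially thin. Suppose that all vertices have at most two
siblings. Then at most two bidirected edges leave a set $K\in\mathcal K_i$, and
one of them ends at $i$. So $K$ contains a sibling of at most one
$j\in\fil(i)$. Every $j\in\fil(i)$ has a sibling in some $K$, and so $G$ is thin.

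Let $G$ be thin. By Proposition~\ref{prop:bound}, it suffices to show that the
entries $R_{ij}$, $j\in\sib^+(i)$, are algebraically independent. We show that
the map sending $\Omega$ to these entries has a surjective differential at a
generic point. By triangularity, it is enough to find, for each $i$, variations
of $\Omega$ that fix the rows of $R$ before $i$ and move row $i$ in every
direction.

By \eqref{eq:U} and the Schur complement formula, for $j>i$,
\[
R_{ij}=\frac{\omega_{ij}-\sum_{K\in\mathcal K_i}S_{Kj}}
{\omega_{ii}-\sum_{K\in\mathcal K_i}S_{Ki}},\qquad
S_{Kj}=\Omega_{i,K}\Omega_{K,K}^{-1}\Omega_{K,j}.
\]
For each $K\in\mathcal K_i$, multiply all entries of $\Omega$ that have an index
in $K$ by a number $t_K$ near one. This is consistent because no edge joins two
of the sets $K$, and it multiplies $S_{Kj}$ by $t_K$. In addition, vary
$\omega_{ij}$ freely for the siblings $j>i$, and adjust $\omega_{ii}$ to keep the
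denominator fixed.

Row $a<i$ of $R$ is $e_a^T\Omega_{C_a,C_a}^{-1}\Omega_{C_a,V}$. The entries of
$\Omega$ in this expression are all multiplied by $t_K$ if $C_a\subseteq K$, and
they are all unchanged if $C_a$ lies in no $K$. So row $a$ is fixed.

In row $i$, the parameter $\omega_{ij}$ moves the single entry $R_{ij}$. It
remains to show that the matrix $(S_{Kj})$, with $K\in\mathcal K_i$ and
$j\in\fil(i)$, has full column rank. Keep only its rows $K_j$, and set
$\omega_{wj}=0$ for $j\in\fil(i)$ and $w\in C_i\setminus K_j$. The result is a
diagonal matrix. Its diagonal entries are nonzero, because $i$ and $j$ both have
siblings in $K_j$ and all entries of $\Omega_{K_j,K_j}^{-1}$ are nonzero.
\end{proof}

\section{Beyond separation: three siblings}\label{sec:beyond}

One might hope to treat general graphs by adding further kinds of cuts, as in
Theorem~\ref{thm:tetrad}. The next theorem shows what any such criterion would
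have to express. A \emph{subcubic tree} is a mixed graph with no directed edges
whose bidirected part is a tree of maximum degree at most three. A
\emph{symbolic matrix} is a matrix whose entries are affine-linear forms with
integer coefficients in indeterminates $z_1,\dots,z_k$.

\begin{theorem}\label{thm:universal}
From an $m\times n$ symbolic matrix $L$ one can construct in polynomial time a
subcubic tree $G$ and disjoint vertex sets $A$, $B_0$ and $\{b_1,\dots,b_n\}$,
with $|A|=|B_0|+m$, such that the generic ranks satisfy
\[
\rank U_{A,\;B_0\cup\{b_j:j\in J\}}=|B_0|+\rank L_{[m],J}
\qquad\text{for all }J\subseteq[n].
\]
\end{theorem}

The proof is in Appendix~\ref{app:universal}. Its idea is that every row of $U$
solves a linear system on an initial segment of $V$. The first vertices are
therefore used many times with the same parameters, while later vertices impose
different boundary conditions on them. The role of $z_1,\dots,z_k$ is played by
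squared correlations along $k$ edges of the tree.

\subsection{No formula by vertex cuts}

\begin{corollary}\label{cor:cuts}
There are a subcubic tree and a set $A\subseteq V$ with the following property.
No finite digraph $H$ with $V\subseteq V(H)$ has a vertex set $S$ such that, for
all $B\subseteq V$, the generic rank of $U_{A,B}$ is the least size of a set
meeting all directed paths from $S$ to $B$ in $H$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:universal} to a signed incidence matrix $L$ of the
complete graph $K_4$. Take the column matroid of $U_{A,V}$ over $\F$, contract
$B_0$, and restrict to $b_1,\dots,b_6$. The result is the graphic matroid
$M(K_4)$. If $H$ existed, the column matroid would be a gammoid by Menger's
theorem. But minors of gammoids are gammoids, and $M(K_4)$ is not a gammoid
\cite{IP,Ox}.
\end{proof}

Trek separation and restricted trek separation both amount to vertex cuts in a
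doubled graph \cite{STD,DRW}. So neither of them gives this rank function, even
when applied in an auxiliary mixed graph.

\subsection{The complexity of vanishing}
\emph{Symbolic determinant identity testing} (SDIT) is the problem of deciding
whether the determinant of a square symbolic matrix is the zero polynomial; see
\cite{MW} for background. We compare it also with the \emph{parentally nested
determinants} of \cite[Definition 3.1]{DRW}. For a vertex $i$ and a set $J$,
these are the minors of order $|\pa(i)|+1$ of the matrix
\[
F_{i,J}=\big(|\Sigma_{\pa(r)\uplus r,\,\pa(r)\uplus c}|\big)_{r\in\pa(i)\cup J,\
c\in\pa(i)\cup i}.
\]

\begin{corollary}\label{cor:sdit}
The following problems are equivalent under polynomial-time many-one
reductions.
\begin{enumerate}
\item[(i)] SDIT.
\item[(ii)] Given an acyclic mixed graph $G$ and sets $A,B$, decide whether
$h_{A,B}\in\mathcal I(G)$.
\item[(iii)] Problem {\rm(ii)} for subcubic trees.
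\item[(iv)] Given an acyclic mixed graph $G$ and the index sets of one of its
parentally nested determinants, decide whether it lies in $\mathcal I(G)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:universal} with $m=n$ and $B=B_0\cup\{b_1,\dots,b_n\}$ reduces
(i) to (iii), which is a special case of (ii).

To reduce (i) to (iv), take the same tree and let $i=\max B$. Add the edges
$b\to i$ for $b\in B\setminus\{i\}$, and the edges $w\to a$ for $a\in A$ and
$w<a$. Then $h_{A,B}$ is the minor of $F_{i,A}$ with row set $A$. Since
$A\cap B=\emptyset$, the vertices in $B\setminus\{i\}$ have no parents. By
\eqref{eq:UR}, the matrix $U_{A,B}$ arises from $R_{A,B}$ by adding multiples of
the other columns to column $i$. So the new edges do not change its determinant.

It remains to reduce (ii) and (iv) to (i). In both problems the matrix has
entries $|\Sigma_{S_r\uplus r,\,S_r\uplus c}|$, $r\in A$, $c\in B$, for given sets
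$S_r\not\ni r$. The vectors $\eta_r\in\F^V$ that are supported on $S_r\cup r$ and
satisfy $(\Sigma\eta_r)_{S_r}=0$ form a line. By the Schur complement formula,
row $r$ of the matrix is $(\Sigma\eta_r)_B$ for a nonzero vector on this line.
Hence the determinant vanishes if and only if the system
\[
(I-\Lambda)\zeta_r=\eta_r,\quad (I-\Lambda)^T\chi_r=\Omega\zeta_r,\quad
(\chi_r)_{S_r}=0\quad(r\in A),\qquad \sum_{r\in A}(\chi_r)_B=0
\]
has a nonzero solution with $\eta_r$ supported on $S_r\cup r$. This system has
$\sum_r(2p+|S_r|+1)$ unknowns and equally many equations, and its coefficients
form a symbolic matrix.
\end{proof}

Suppose that some graphical criterion certified every vanishing $h_{A,B}$ by a
witness of polynomial size that can be checked in polynomial time. Then SDIT
would lie in $\mathsf{NP}$. By the work of Kabanets and Impagliazzo \cite{KI},
this would imply that $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or that the
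permanent has no arithmetic formulas of polynomial size over $\mathbb Z$. The
same holds for parentally nested determinants.

\section{Discussion}\label{sec:discussion}

\subsubsection*{Contributions}
The minors of the Cholesky factor form a class of nested determinants that
contains the Verma constraint and describes all fill-free models.
Theorems~\ref{thm:ap}, \ref{thm:tetrad} and~\ref{thm:thin} decide their
vanishing in polynomial time for almost principal minors, for $2\times2$ minors,
and for thin graphs. Corollary~\ref{cor:sdit} identifies the complexity of the
general case. The ideal of a subcubic tree is generated by single covariances.
The hardness therefore concerns recognizing a given nested determinant as a
constraint, and not describing the model.

\subsubsection*{Minors that are close to principal}
The minors constructed in Theorem~\ref{thm:universal} have large, disjoint row
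and column sets. Theorem~\ref{thm:ap} treats the other extreme,
$|A\setminus B|=1$.

\begin{problem}
For fixed $k\ge2$, can the vanishing of $h_{A,B}$ with $|A\setminus B|\le k$ be
decided in deterministic polynomial time?
\end{problem}

\subsubsection*{Other orders and feedback cycles}
Our separation theorems rest on \eqref{eq:UR}, which requires a topological
order.

\begin{problem}
Extend Theorem~\ref{thm:ap} to arbitrary orders of the vertices and to graphs
with directed cycles.
\end{problem}

\appendix

\section{Proof of Theorem~\ref{thm:tetrad}}\label{app:tetrad}

By Proposition~\ref{prop:bound} we may assume that $\sep(A,B)=2$. We must show
that the generic rank is at most one exactly when (ii) holds.

\subsection{Removing the directed part}
Put $M=(I-\Lambda)^{-1}$. Then $U_{A,B}=R_{A,E}M_{E,B}$, where $R_{A,E}$ has no
zero column and $M_{E,B}$ has no zero row. The matrix
$\tilde U_{A,B}=\tilde R_{A,E}M_{E,B}$ has rank two. Hence $|E|\ge2$,
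$\rank M_{E,B}\ge2$, and both rows of $R_{A,E}$ are nonzero.

We claim that $\rank U_{A,B}=2$ if and only if $\rank R_{A,E}=2$. One direction
is clear. Suppose that $\rank R_{A,E}=2$, and join two elements of $E$ if their
columns in $R_{A,E}$ are not proportional. This graph is complete multipartite
with at least two parts, so it is connected. The rows of $M_{E,B}$ are not all
proportional. Hence some edge $S_0$ of the graph indexes two independent rows.
Choose $B'\subseteq B$ with $|M_{S_0,B'}|\ne0$, and expand
\[
|U_{A,B'}|=\sum_{S\subseteq E,\ |S|=2}|R_{A,S}|\,|M_{S,B'}|.
\]
The edge set of a vertex-disjoint path system ending in $B'$ determines its
starting set $S$. By Theorem~\ref{thm:known}(i), different summands thus involve
different monomials in $\Lambda$. The summand for $S_0$ is nonzero, which proves
the claim.

\subsection{Passing to the vectors $g_a$ and $g_{a'}$}
Let $Y$ be the set of vertices in $C_a\cup C_{a'}$ that have a sibling in $E$. We
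claim that $\rank R_{A,E}=1$ if and only if
\begin{equation}\label{eq:star}
\min E>a',\qquad Y\subseteq C_a\subseteq C_{a'},\qquad
g_a|_Y\text{ and }g_{a'}|_Y\text{ are proportional}.
\end{equation}
For $v\in E$ with $v>a'$ and for $s\in A$, we have
$R_{sv}=\sum_{w\in Y}g_s(w)\omega_{wv}$. So \eqref{eq:star} is sufficient.

Conversely, suppose that $R_{a'v}=\kappa R_{av}$ for all $v\in E$, with
$0\ne\kappa\in\F$. Then all entries of $R_{A,E}$ are nonzero, and so
$\min E\ge a'$. Since $|E|\ge2$, some $v\in E$ exceeds $a'$. By
Lemma~\ref{lem:support}, $\kappa=R_{a'v}/R_{av}$ depends on $\omega_{a'a'}$. The
ratio $R_{a'a'}/R_{aa'}=1/R_{aa'}$ does not, and therefore $a'\notin E$. For each
$v\in E$ we now have
\[
\sum_{w\in Y\cap\sib(v)}\big(g_{a'}(w)-\kappa g_a(w)\big)\,\omega_{wv}=0.
\]
The function $\kappa$ can be computed from a column other than $v$, so it is free
of these $\omega_{wv}$. Hence $g_{a'}=\kappa g_a$ on $Y$. By
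Lemma~\ref{lem:support}, the nonempty set $Y$ lies in $C_a\cap C_{a'}$. This
forces $C_a\subseteq C_{a'}$ and proves \eqref{eq:star}.

\subsection{Finding the cut vertex}
Assume that $\emptyset\ne Y\subseteq C_a\subseteq C_{a'}$. Put $C=C_a$,
$Z=C_{a'}\setminus C$ and $\Gamma=\Omega_{C,C}^{-1}$. Let $D$ be the set of
vertices in $C$ that have a sibling in $Z$. The equations $(\Omega g_{a'})_C=0$
give
\begin{equation}\label{eq:green}
g_a|_C=\Gamma e_a,\qquad g_{a'}|_C=-\sum_{w\in D}\nu_w\,\Gamma e_w,\qquad
\text{where }\nu_w=\sum_{z\in Z}\omega_{wz}\,g_{a'}(z).
\end{equation}

We show that the $\nu_w$ are linearly independent over the field $\F_C$ generated
by the entries of $\Omega_{C,C}$. Let $\F_0$ be the field generated by all
parameters other than $\omega_{zz}$, $z\in Z\setminus\{a'\}$. For such $z$, put
$n_z=g_{a'}(z)/g_{a'}(a')$, which is nonzero. By \eqref{eq:green}, the equation
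$(\Omega g_{a'})_z=0$ expresses $\omega_{zz}$ rationally in these $|Z|-1$ ratios
over $\F_0$. The ratios thus generate an extension of transcendence degree
$|Z|-1$, and so they are algebraically independent over $\F_0$. In particular,
the $g_{a'}(z)$, $z\in Z$, are linearly independent over $\F_0$. A relation
$\sum_wc_w\nu_w=0$ with $c_w\in\F_C$ therefore gives $\sum_wc_w\omega_{wz}=0$ for
all $z\in Z$. Every $w\in D$ has a sibling in $Z$, so all $c_w$ vanish.

For $y,y'\in Y$, \eqref{eq:green} yields
\[
g_a(y)g_{a'}(y')-g_a(y')g_{a'}(y)
=-\sum_{w\in D}\nu_w\,(\Gamma_{ya}\Gamma_{y'w}-\Gamma_{y'a}\Gamma_{yw}).
\]
The column $\Gamma_{Y,a}$ is nonzero. Hence $g_a|_Y$ and $g_{a'}|_Y$ are
proportional if and only if $\Gamma_{Y,D\cup a}$ has rank one. By
Theorem~\ref{thm:known}(ii), this holds if and only if some $c\in C$ lies on all
bidirected paths in $C$ from $D\cup a$ to $Y$.

Finally we compare this condition with (ii). A path in $C_{a'}$ from $Z\cup a$ to
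$Y\subseteq C$ ends with a path in $C$ from $D\cup a$ to $Y$. So \eqref{eq:star}
implies (ii). Conversely, assume (ii), with cut vertex $c\in C$. The one-vertex
paths show that $Y\cap Z=\emptyset$, so $Y\subseteq C$. A path in $C$ that starts
in $D$ can be extended backwards by one vertex of $Z$. Hence $c$ lies on all paths
in $C$ from $D\cup a$ to $Y$, and \eqref{eq:star} holds. \qed

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

We work with left kernels. The rows of a matrix correspond to unknowns, and its
columns to homogeneous linear equations.

\subsection{A normal form}
The first step is a routine splitting of linear forms into elementary
operations, in the spirit of \cite{Val}.

\begin{lemma}\label{lem:normal}
From $L$ one can construct in polynomial time labels
$\mu_1,\dots,\mu_\ell\in\{1,z_1,\dots,z_k\}$ and a matrix $L^*$, with rows
$[\ell]$ and columns $J_0\sqcup[n]$, such that $|J_0|=\ell-m$ and the following
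hold.
\begin{enumerate}
\item[(i)] Each column $j$ is either \emph{plain}, with $L^*_{tj}\in\{0,1\}$ for
all $t$, or \emph{weighted}, with $L^*_{tj}\in\{0,\mu_t\}$ for all $t$.
\item[(ii)] For all $J\subseteq[n]$, the left kernels of $L^*_{[\ell],J_0\cup J}$
and $L_{[m],J}$ are isomorphic.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with unknowns $y_1,\dots,y_m$, all labelled $1$. We repeatedly add one new
unknown $y'$ and one equation that determines it, in one of two ways:
\begin{enumerate}
\item[(a)] the plain equation $y'+\sum_{t\in S}y_t=0$, where $S$ is a set of
existing unknowns and $y'$ gets any label;
\item[(b)] the weighted equation $y'+\mu_ty_t=0$, where $y'$ gets the label $1$.
\end{enumerate}
These equations are the columns in $J_0$. Steps of type (a) produce zero,
negatives, copies and sums. They produce integer multiples by repeated doubling.
To obtain $z_sy_t$, use (a) to create $-y_t$ with label $z_s$, and then apply (b)
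to it. So polynomially many steps create, for each $j\in[n]$, an unknown equal to
$\sum_{i\le m}y_iL_{ij}$. Let column $j$ be the plain equation that sets this
unknown to zero.
\end{proof}

\subsection{Switching boundary conditions}
Consider a bidirected tree on a set $W$, called the \emph{core}. Some of its
vertices are marked as \emph{terminals}, and some vertices $w_j$ are marked as
\emph{probes}. For each \emph{stage} $t\in[\ell]$, every terminal is declared
\emph{free}, \emph{clamped} or \emph{idle}.

We extend the core to a tree $G$. Attach a leaf $b_j$ to each probe $w_j$, and
attach to each terminal $w$ a path
\[
w\bi d^w_1\bi f^w_1\bi d^w_2\bi f^w_2\bi\cdots\bi d^w_\ell\bi f^w_\ell.
\]
Define
\[
A_t=\{f_t^w: w\text{ is free at stage }t\},\qquad A=\bigcup_tA_t,
\]
and let $B'$ be the set of all $f_t^w$ such that $w$ is clamped at stage $t$.
Number the vertices as follows. The core comes first. Then, for
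$t=1,\dots,\ell$ in turn, come all $d_t^w$, then $A_t$, and then the remaining
$f_t^w$. The leaves $b_j$ come last.

\begin{lemma}\label{lem:switch}
There are $\kappa_{tw}\in\F\setminus\{\omega_{ww}\}$ such that, for every set $J$
of probe indices, the left kernel of $U_{A,\,B'\cup\{b_j:j\in J\}}$ is isomorphic
to the space of all $\delta_1,\dots,\delta_\ell\in\F^W$ that satisfy
\begin{align}
(\Omega_{W,W}\delta_t)_w&=0&&\text{if $w$ is not a terminal},\label{eq:c1}\\
(\Omega_{W,W}\delta_t)_w&=\delta_t(w)=0&&\text{if $w$ is clamped at stage $t$},
\label{eq:c2}\\
(\Omega_{W,W}\delta_t)_w&=\kappa_{tw}\delta_t(w)&&\text{if $w$ is idle at stage $t$},
\label{eq:c3}\\
\textstyle\sum_t\delta_t(w_j)&=0&&\text{for }j\in J.\label{eq:c4}
\end{align}
\end{lemma}

\begin{proof}
There are no directed edges, so $U=R$. Let $V_t$ be the initial segment of $V$
that ends with the vertices $d^w_t$ and the block $A_t$. Let $H_t$ be the space of
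vectors $\eta\in\F^V$ that are supported on $V_t$ and satisfy
\begin{equation}\label{eq:harm}
(\Omega\eta)_v=0\qquad\text{for }v\in V_t\setminus A_t.
\end{equation}
Since $\Omega_{V_t,V_t}$ is invertible, $\dim H_t=|A_t|$. The vectors $g_a$,
$a\in A_t$, lie in $H_t$ and are linearly independent, so they form a basis. We
may thus identify $y\in\F^A$ with the tuple of vectors
$\eta_t=\sum_{a\in A_t}y_ag_a\in H_t$. Column $b$ then imposes the equation
$\sum_s(\Omega\eta_s)_b=0$. Put $\delta_t=\eta_t|_W$.

The leaf $b_j$ lies in no $V_s$, so its equation is \eqref{eq:c4}. Next let
$b=f_t^w\in B'$. The terms with $s>t$ vanish by \eqref{eq:harm}. The terms with
$s<t$ vanish because $b$ and its siblings lie outside $V_s$. Among $b$ and its
siblings, only $d_t^w$ lies in $V_t$. So the equation of $b$ is
\begin{equation}\label{eq:test}
\eta_t(d_t^w)=0.
\end{equation}

Fix $t$. We show that $\delta_t$ determines $\eta_t$, and we find the conditions
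on $\delta_t$. At a core vertex that is not a terminal, \eqref{eq:harm} is
\eqref{eq:c1}. If a terminal $w$ is free, then the equations \eqref{eq:harm} at
$w,d_1^w,f_1^w,\dots,d_t^w$ determine in turn the values of $\eta_t$ at
$d_1^w,f_1^w,\dots,f_t^w$. They place no condition on $\delta_t$.

If $w$ is not free, then the part of its path that lies in $V_t\setminus W$ is
$P=\{d_1^w,f_1^w,\dots,d_t^w\}$, and \eqref{eq:harm} holds on all of $P$. These
equations say that
\[
\eta_t|_P=-\Omega_{P,P}^{-1}\Omega_{P,w}\,\delta_t(w).
\]
The equation at $w$ becomes \eqref{eq:c3}, with
$\kappa_{tw}=\Omega_{w,P}\Omega_{P,P}^{-1}\Omega_{P,w}$. The Schur complement
$\omega_{ww}-\kappa_{tw}$ is nonzero. If $w$ is clamped, we have \eqref{eq:test}
in addition. Since $P$ is connected, all entries of $\Omega_{P,P}^{-1}$ are
nonzero. So \eqref{eq:test} is equivalent to $\delta_t(w)=0$, and we obtain
\eqref{eq:c2}.
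\end{proof}

\subsection{The core}
Take $L^*$ from Lemma~\ref{lem:normal}. The core has $q=|J_0|+n+k$ \emph{units}.
First comes one unit for each plain column, then one for each of
$z_1,\dots,z_k$, and then one for each weighted column. Unit $i$ has two vertices
$\alpha_i$ and $\beta_i$, and the units are joined in a path
\[
\alpha_1\bi\beta_1\bi\gamma_1\bi\alpha_2\bi\beta_2\bi\gamma_2\bi\cdots\bi
\gamma_{q-1}\bi\alpha_q\bi\beta_q.
\]
To each $x\in\{\alpha_i,\beta_i\}$ attach a path $x\bi x'\bi x''$. The terminals
are all vertices $\gamma_i$, $x'$ and $x''$. If unit $i$ belongs to column $j$,
then the probe $w_j$ is $\alpha_i''$. See Figure~\ref{fig:core}.

The vertices $\alpha_i$ and $\beta_i$ have at most three siblings in the core and
gain none in $G$. The vertices $\gamma_i$ and $x'$ have two and gain one. The
vertices $x''$ have one and gain at most two. So $G$ is a subcubic tree, and it
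has $O(q\ell)$ vertices.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.7,yscale=1.45,
  every node/.style={circle,draw,thick,minimum size=0.85cm,inner sep=0pt,
  font=\footnotesize},
  t/.style={fill=gray!25}]
\node[t] (g0) at (0,0) {$\gamma_{i-1}$};
\node (a) at (1,0) {$\alpha_i$};
\node (b) at (2,0) {$\beta_i$};
\node[t] (g1) at (3,0) {$\gamma_i$};
\node[t] (a1) at (1,-1) {$\alpha_i'$};
\node[t] (a2) at (0,-1) {$\alpha_i''$};
\node[t] (b1) at (2,-1) {$\beta_i'$};
\node[t] (b2) at (3,-1) {$\beta_i''$};
\foreach \x/\y in {g0/a,a/b,b/g1,a/a1,a1/a2,b/b1,b1/b2}
  \draw[red,thick,latex-latex] (\x)--(\y);
\end{tikzpicture}
\caption{One unit of the core. Terminals are shaded.}\label{fig:core}
\end{figure}

Every $\gamma_i$ is clamped at every stage. By \eqref{eq:c2},
\begin{equation}\label{eq:link}
\delta_t(\gamma_i)=0,\qquad
\delta_t(\alpha_{i+1})=-\frac{\omega_{\beta_i\gamma_i}}
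{\omega_{\gamma_i\alpha_{i+1}}}\,\delta_t(\beta_i).
\end{equation}
At each stage, each $x\in\{\alpha_i,\beta_i\}$ is in one of three modes.
\begin{itemize}
\item It \emph{rests} if $x'$ is free and $x''$ is clamped. Then \eqref{eq:c2}
says that $\delta_t(x')=\delta_t(x'')=0$.
\item It \emph{reads} if $x'$ is clamped and $x''$ is free. Then \eqref{eq:c2}
says that $\delta_t(x')=0$ and
$\delta_t(x'')=-(\omega_{xx'}/\omega_{x'x''})\,\delta_t(x)$.
\item It \emph{absorbs} if $x'$ is free and $x''$ is idle. Then \eqref{eq:c1} at
$x$ determines $\delta_t(x')$, and \eqref{eq:c3} at $x''$ determines
$\delta_t(x'')$, because $\kappa_{tx''}\ne\omega_{x''x''}$. These two equations
place no condition on the other coordinates.
\end{itemize}

The modes at stage $t$ are as follows. If $\mu_t$ is an indeterminate, call its
unit \emph{active}. In the active unit, $\alpha_i$ absorbs and $\beta_i$ rests. In
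every other unit $\beta_i$ absorbs, while $\alpha_i$ reads if the unit belongs to
a column $j$ with $L^*_{tj}\ne0$, and rests otherwise.

In each unit, the only equation not yet used is \eqref{eq:c1} at the vertex that
does not absorb. It says that
\begin{equation}\label{eq:unit}
\delta_t(\beta_i)=-\frac{\omega_{\alpha_i\alpha_i}}{\omega_{\alpha_i\beta_i}}\,
\delta_t(\alpha_i)\cdot
\begin{cases}\rho_i&\text{if unit $i$ is active},\\1&\text{otherwise},\end{cases}
\qquad
\rho_i=\frac{\omega_{\alpha_i\beta_i}^2}
{\omega_{\alpha_i\alpha_i}\omega_{\beta_i\beta_i}}.
\end{equation}
By \eqref{eq:link} and \eqref{eq:unit}, the solutions of
\eqref{eq:c1}--\eqref{eq:c3} at stage $t$ form a line with coordinate
$y_t=\delta_t(\alpha_1)$.

Let $L^*(\rho)$ arise from $L^*$ by replacing each indeterminate with the
function $\rho_i$ of its unit. The plain units precede any active unit, and the
weighted units follow it. Therefore
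\[
\delta_t(w_j)=c_j\,L^*_{tj}(\rho)\,y_t,
\]
where $c_j\in\F$ is nonzero and does not depend on $t$. So \eqref{eq:c4} is the
equation given by column $j$ of $L^*(\rho)$. The $\rho_i$ involve disjoint sets of
parameters and are thus algebraically independent. Substituting them does not
change any rank.

Put $B_0=B'\cup\{b_j:j\in J_0\}$. By Lemmas~\ref{lem:normal}
and~\ref{lem:switch}, for $J\subseteq[n]$ the left kernel of
$U_{A,\,B_0\cup\{b_j:j\in J\}}$ has dimension $m-\rank L_{[m],J}$.

It remains to count rows. At each stage, a vertex that rests or reads contributes
one free and one clamped terminal. The $q$ absorbing vertices contribute $q$ free
terminals, and the $\gamma_i$ contribute $q-1$ clamped ones. Hence
$|A|=|B'|+\ell=|B_0|+m$. Subtracting the dimension of the left kernel from $|A|$
gives the rank asserted in Theorem~\ref{thm:universal}. \qed

\end{document}
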